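# On Almost Unimodal Efficient Paths in Vector Optimization with Any Number of Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider problems with any number of continuous criteria on a compact set whose bicriterion subproblems have connected sets of efficient outcomes. Strictly quasiconvex problems are of this kind. We prove that any two efficient outcomes are joined by a path of efficient outcomes along which every criterion, up to an arbitrarily small tolerance, first falls and then rises. A limit of such paths is exactly unimodal, lies in the closure of the efficient outcomes, and obeys a sharp a priori length bound. For convex problems, we bound the length of efficient paths by a multiple of the $\ell_1$-diameter which does not depend on the number of criteria. In this case we also approximate such a path to a prescribed accuracy with a predetermined number of convex programs.

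**Key words.** Vector optimization, efficient outcomes, unimodal path, a priori error estimate.

## 1. Motivation and Formulation of the Problem

Let $Z\subseteq\mathbb R^n$ be non-empty and compact, and let $f=(f_1,\dots,f_d):Z\to\mathbb R^d$, $d\ge2$, be continuous. The relations $\le$ and $<$, the maximum $\vee$ and the minimum $\wedge$ are taken componentwise. We write $e=(1,\dots,1)$, and $e^k$ for the unit vectors. The norm $\|\cdot\|$ and all lengths refer to $\ell_1$. A point $v\in Z$ is *efficient* if no $x\in Z$ satisfies $f(x)\le f(v)$ and $f(x)\ne f(v)$. Let $E$ be the set of these points and $N:=f(E)$. An *efficient path* is a continuous mapping $[0,1]\to N$.

For $d=2$, Helbig [10] drew a quantitative conclusion from a topological hypothesis. If $N$ is connected, then the scalarization of Pascoletti and Serafini [13] parametrizes $N$ by a segment, with a Lipschitz constant known in advance. Hence one can tell beforehand how many points a given accuracy requires.

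For $d\ge3$ there is no such parametrization of the whole of $N$, even for linear problems (Example 5.2). A question which is basic for interactive methods remains. A decision maker wants to pass from $a\in N$ to $b\in N$ through efficient outcomes. How long must the way be, and how often must a criterion change its direction?

Call a path $y:[0,1]\to\mathbb R^d$ *$\varepsilon$-unimodal* if

$$y(s)\le \big(y(r)\vee y(t)\big)+\varepsilon e\qquad\text{whenever } r\le s\le t, \tag{1}$$

and *unimodal* if (1) holds with $\varepsilon=0$. Along a unimodal path, a criterion which has once deteriorated never improves again. Under assumption (3) below, we show that $a$ and $b$ are joined by an $\varepsilon$-unimodal efficient path for every $\varepsilon>0$ (Theorem 3.2). A sequence of these paths converges to a unimodal path in $\operatorname{cl}N$ of length at most

$$L(a,b):=\sum_{k=1}^d\Big(a_k+b_k-2\min\{f_k(x)\mid x\in Z,\ f(x)\le a\vee b\}\Big) \tag{2}$$

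(Theorem 3.3). This gives an a priori estimate of Helbig's type along an efficient path (Corollary 4.1). If $N$ is closed, the limit path is itself efficient; otherwise we do not claim this. These results rest on Brouwer's theorem. For convex problems we also obtain efficient paths of bounded length without any closedness assumption, and an algorithm (Theorems 4.2 and 4.3).

The closest earlier results are qualitative. Contractibility and arcwise connectedness in the convex case are treated by Peleg [14] and by Makarov and Rachkovski [12]. For strictly quasiconvex problems, connectedness is due to Schaible [17] for $d=2$, to Daniilidis, Hadjisavvas and Schaible [8] for $d=3$, and to Benoist [2] in general. Benoist and Popovici [4] and Benoist [3] proved contractibility for so-called simply shaded sets. To our knowledge, none of these results controls the length or the oscillation of a path. Smooth or Lipschitz parametrizations are available under strong convexity or regularity assumptions, see [9], [11]. A related result in approximation theory is the theorem of Berens and Hetzelt [6] on monotone paths in suns of $\ell_\infty^n$.

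A *subproblem* is obtained by keeping the criteria $f_k$, $k\in I$, where $|I|\ge2$, and converting the others into constraints $f_i(x)\le u_i$, $i\notin I$. We require that some $x\in Z$ satisfies all these constraints strictly. Our assumption is that

$$\text{every subproblem with two criteria has a connected set of efficient outcomes.} \tag{3}$$

For $d=2$, this is the connectedness assumption of [10]. It is also necessary if the conclusion is to hold for all subproblems (Corollary 3.4).

As in [17], a function $F$ on a convex set is *strictly quasiconvex* if $F(x)<F(x')$ implies $F(sx+(1-s)x')<F(x')$ for $0<s<1$. Convex functions have this property, and continuous functions with this property have convex lower level sets.

THEOREM 1.1 (Schaible [17]). *For two continuous strictly quasiconvex criteria on a compact convex set, the set of efficient outcomes is connected.*

Thus (3) holds whenever $Z$ is convex and $f_1,\dots,f_d$ are strictly quasiconvex.

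## 2. On Two Scalarization Methods

Let $K:=f(Z)+\mathbb R^d_+$ and let $K^\circ$ be its interior. The set $K$ is closed, its minimal points form $N$, and each point of $K$ lies above a point of $N$. For $p\in\mathbb R^d$ consider the problem

$$OP(p):\qquad \min_{x\in Z}\ \max_k\ \big(f_k(x)-p_k\big)$$

with minimal value $M(p)$. The function $M$ is continuous and nonincreasing, and $M(p+te)=M(p)-t$. We have $K=\{M\le0\}$ and $K^\circ=\{M<0\}$.

We also use the constraint method. For $u\in K$ put

$$\varphi_k(u):=\min\{f_k(x)\mid x\in Z,\ f(x)\le u\},\qquad g(u):=u-\varphi(u)\ge0 .$$

Thus $g_k(u)$ is the amount by which the $k$-th bound can be lowered while the others are kept. The mapping $\varphi$ is nonincreasing and, since $Z$ is compact, lower semicontinuous. Hence $g$ is nondecreasing and upper semicontinuous. Moreover, $g(u)=0$ iff $u\in N$, and

$$y\in K,\ y\le u\quad\Longrightarrow\quad \varphi(u)\le y. \tag{4}$$

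The first two lemmata are in the spirit of the theory of simply shaded sets [3], [4], and the halving in the second one resembles Raiffa's bargaining procedure [15]. We include the proofs.

LEMMA 2.1. *Let assumption (3) be fulfilled.*

(*a*) *$\varphi$ is continuous on $K^\circ$.*

(*b*) *Let $u\in K$ and $u'\in K^\circ$. If $g_k(u)>0$ for each $k$ with $u_k<u'_k$, then $u\in K^\circ$.*

*Proof.* (a) Let $u\in K^\circ$ and $l\ne k$. Consider the subproblem with criteria $f_l,f_k$ and bounds $u_i$, $i\ne k,l$. Its efficient outcomes form a connected set which contains the two lexicographic optima. So they form the graph of a strictly decreasing bijection $\beta$ from an interval $[s_0,s_1]$ onto an interval, and $\beta$ is continuous. As a function of the $l$-th bound $s\ge s_0$, the value $\varphi_k$ equals $\beta(\min\{s,s_1\})$, and $u_l>s_0$. Small changes of $u_k$ do not affect $\varphi_k$. Hence $\varphi_k$ is continuous on $K^\circ$ in each variable separately.

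Given $\eta>0$, lower the components of $u$ slightly, one after another. This yields $u'\in K^\circ$ with $u'<u$ and $\varphi_k(u')<\varphi_k(u)+\eta$. By monotonicity, the same bound holds on the neighbourhood $\{w\mid w>u'\}$ of $u$. Thus $\varphi_k$ is also upper semicontinuous.

(b) We pass from $u\vee u'\in K^\circ$ to $u$ by lowering one component at a time. Let $w\in K^\circ$ be the current point and $w'$ the next one, obtained by lowering component $k$. Then $w'\ge u$, so $g_k(w')>0$ and $\varphi_k(w)\le\varphi_k(w')<w'_k$. By (a), $\varphi_k(w-te)<w'_k$ for small $t>0$. A corresponding minimizer $x$ satisfies $f(x)<w'$, so $w'\in K^\circ$. □

LEMMA 2.2. *Under assumption (3), there is a continuous mapping $\pi:K^\circ\to N$ with $\pi(u)\le u$.*

*Proof.* Let $T_k(u):=u-\frac12g_k(u)e^k$ for $u\in K^\circ$. Then $T_k(u)\in K$ and $g_k(T_ku)=\frac12g_k(u)>0$. By Lemma 2.1, $T_k$ maps $K^\circ$ continuously into itself. The composition $T:=T_d\circ\dots\circ T_1$ satisfies $Tu\le u$ and $g(Tu)\le\frac12g(u)$. By (4),

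$$0\le T^iu-T^ju\le g(T^iu)\le2^{-i}g(u)\qquad\text{for } j\ge i.$$

So $T^i$ converges locally uniformly to a continuous mapping $\pi$ into $K$. Since $g(\pi(u))\le g(T^iu)\to0$, we have $\pi(u)\in N$. □

In general $\pi$ has no continuous extension to the boundary of $K$. The next lemma keeps our construction away from this boundary.

A sequence $u^0,\dots,u^r$ in $K^\circ$ is called *$\varepsilon$-admissible* if

$$u^j_k<u^{j-1}_k\quad\Longrightarrow\quad g_k(u^j)\ge\varepsilon .$$

Its *descent* is $\sum_j\sum_k\max\{0,u_k^{j-1}-u_k^j\}$.

LEMMA 2.3. *Let assumption (3) be fulfilled, let $B\subseteq\mathbb R^d$ be compact, and let $\varepsilon,t_0,C>0$. Then there is $\kappa>0$ such that every $\varepsilon$-admissible sequence $u^0,\dots,u^r$ in $B$ with $M(u^0)\le-t_0$ and descent at most $C$ satisfies $M(u^r)\le-\kappa$. The number $\kappa$ does not depend on $r$.*

*Proof.* For $c\ge0$, let $\theta(c)\ge0$ be the infimum of $-M(u^r)$ over all $\varepsilon$-admissible sequences in $B$ with $M(u^0)\le-t_0$ and descent at most $c$. Then $\theta$ is nonincreasing and $\theta(0)\ge t_0$. Assume that $\theta(C)=0$, and put $c^*:=\inf\{c\mid\theta(c)=0\}$.

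For each $i\in\mathbb N$ there is such a sequence with descent at most $c^*+1/i$ whose last point $z^i$ satisfies $M(z^i)\ge-1/i$. Passing to a subsequence, we have $z^i\to z$ with $M(z)=0$. Let $J:=\{k\mid g_k(z)=0\}$. By upper semicontinuity there is $\eta>0$ with

$$g_k(z+3\eta e)<\varepsilon\qquad\text{for } k\in J. \tag{5}$$

Put $c:=\max\{0,c^*-\eta\}$, so that $\theta(c)>0$. Fix $i$ with $1/i\le\eta$ and $\|z^i-z\|<\min\{\eta,\theta(c)\}$. Let $u^0,\dots,u^r=z^i$ be the corresponding sequence, and let $l$ be the last index for which $u^0,\dots,u^l$ has descent at most $c$. Then $M(u^l)\le-\theta(c)$.

For $j>l$, the descent of $u^j,\dots,u^r$ is at most $2\eta$, whence $u^j\le z+3\eta e$. By (5) and admissibility, no component $k\in J$ decreases after the index $l$. Thus $u^l_k\le z^i_k$ for $k\in J$. The point $u':=u^l-\|z^i-z\|e$ lies in $K^\circ$ and satisfies $u'_k\le z_k$ for $k\in J$. Lemma 2.1(b) gives $z\in K^\circ$, which contradicts $M(z)=0$. □

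## 3. Unimodal Representation of Efficient Paths

A sequence $w^0,\dots,w^m$ is *unimodal* if $w^j\le w^i\vee w^l$ for $i\le j\le l$. We first construct a discrete version of the desired path.

LEMMA 3.1. *Let assumption (3) be fulfilled, let $a,b\in N$ and $\varepsilon>0$, and let $B$ be a closed axis-parallel cube containing $f(Z)+[0,\varepsilon]^d$. Then there is $\kappa>0$ with the following property. For each $\delta>0$ there exist points $q^0,\dots,q^m\in B$ and a unimodal sequence $w^0,\dots,w^m$ such that*

(*a*) *$a<q^0$, $b<q^m$, and $M(q^j)\le-\kappa$ for all $j$;*

(*b*) *$q^j\le w^j\le\varphi(q^j)+\varepsilon e$ for all $j$;*

(*c*) *for each $j\ge1$, we have $q^j\le q^{j-1}+\delta e$ or $q^{j-1}\le q^j+\delta e$.*

*Proof.* Let $R$ be the edge length of $B$ and $\bar u$ its greatest point. Since $g$ is upper semicontinuous and vanishes on $N$, there is $t_0\in(0,\varepsilon]$ with $g(a+t_0e)\le\varepsilon e$ and $g(b+t_0e)\le\varepsilon e$. Take $\kappa\le t_0$ from Lemma 2.3 with $C=4dR$, and put $\tau:=\kappa/3$.

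For $u\in B$ and $0<t\le\varepsilon$ let

$$S_t(u):=\bar u\wedge\big(u+\max\{0,M(u)+t\}\,e\big)\in B.$$

Then $S_t(u)\ge u$, with equality if $M(u)\le-t$. Since $f(x)+te\le\bar u$ on $Z$, we have $M(S_tu)=\min\{M(u),-t\}$. Fix a continuous function $\chi:\mathbb R\to[0,1]$ which is $0$ on $(-\infty,-2\tau]$ and $1$ on $[-\tau,\infty)$.

Given $\delta$, put

$$\nu:=\lceil R/\delta\rceil,\qquad m:=2d\nu(2\nu+1),\qquad q^0:=a+t_0e,\qquad q^m:=b+t_0e.$$

*Step 1: A fixed point problem.* The unknowns are $q^j\in B$ and $\lambda_j\in[-1,1]$ for $0<j<m$. For $0\le j\le m$ define the following points of $B$:

$$\psi^j:=\varphi(S_\tau q^j)+\varepsilon e,\qquad w^j:=\Big(\bigwedge_{i\le j}\psi^i\Big)\vee\Big(\bigwedge_{i\ge j}\psi^i\Big),\qquad v^j:=S_{2\tau}(w^j).$$

For $0<j<m$ let

$$p^j:=w^j\wedge\big(q^{j-1}+(\delta+(1+\lambda_j)R)e\big)\wedge\big(q^{j+1}+(\delta+(1-\lambda_j)R)e\big)\in B. \tag{6}$$

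For $1\le j\le m$ let

$$D_j:=\max\Big\{0,\ \min\big\{\max_k(q^j_k-q^{j-1}_k),\ \max_k(q^{j-1}_k-q^j_k)\big\}-\delta\Big\}.$$

Assertion (c) says that all $D_j$ vanish. Replace $q^j$ by

$$\big(1-\chi(M(q^j))\big)\,p^j+\chi(M(q^j))\,v^j,$$

and replace $\lambda_j$ by the point of $[-1,1]$ nearest to $\lambda_j+D_{j+1}-D_j$. By Lemma 2.1(a), this is a continuous mapping of $B^{m-1}\times[-1,1]^{m-1}$ into itself. By Brouwer's theorem it has a fixed point, which we consider from now on.

For $0<j<m$ we have $p^j\le q^j\le v^j$. Moreover, $M(q^j)<-\tau$, since otherwise $q^j=v^j$ and so $M(q^j)\le-2\tau$. Also $M(q^0)=M(q^m)=-t_0<-\tau$. Hence $\psi^j=\varphi(q^j)+\varepsilon e$ for all $j$. By the choice of $t_0$, we have $q^0\le\psi^0=w^0$ and $q^m\le\psi^m=w^m$.

The sequence $(w^j)$ is the maximum of a nonincreasing and a nondecreasing sequence, so it is unimodal. Therefore each part of it, read in either direction, has descent at most $dR$. Further, $w^j\le\psi^j$ and

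$$w^j_k<w^i_k,\ |i-j|=1\quad\Longrightarrow\quad w^j_k=\varphi_k(q^j)+\varepsilon. \tag{7}$$

Indeed, if $i=j-1$, then the minimum over the initial indices has decreased at $j$, and hence equals $\psi^j_k$. The case $i=j+1$ is symmetric.

*Step 2: The sequence $(w^j)$ is $\varepsilon$-admissible, and $v^j=w^j$.* We use induction. Since $M(w^0)\le-t_0$, we have $v^0=w^0$. Let the claim hold up to $j-1$. If $v^j_k<w_k^{j-1}$, then $w^j_k<w_k^{j-1}$. From (7) and $q^j\le v^j$ we get

$$g_k(v^j)=v^j_k-\varphi_k(v^j)\ge w^j_k-\varphi_k(q^j)=\varepsilon .$$

So $w^0,\dots,w^{j-1},v^j$ is $\varepsilon$-admissible, with descent at most $dR$. Lemma 2.3 gives $M(v^j)\le-\kappa<-2\tau$, which forces $v^j=w^j$. This completes the induction and proves (b).

*Step 3: Proof of (a).* For $0<j<m$, put $j^*:=j-1$ if $\lambda_j\le0$, and $j^*:=j+1$ otherwise. In (6), the term belonging to the other neighbour is at least $\bar u$. Thus

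$$q^j\ge w^j\wedge(q^{j^*}+\delta e). \tag{8}$$

If $q^j_k<q_k^{j^*}$, then (8) and (b) give $w^j_k=q^j_k<q_k^{j^*}\le w_k^{j^*}$. With (7) we obtain

$$q^j_k<q_k^{j^*}\quad\Longrightarrow\quad g_k(q^j)=\varepsilon\ \text{ and }\ q_k^{j^*}-q^j_k\le w_k^{j^*}-w^j_k. \tag{9}$$

Fix $j$ and follow the indices $j,j^*,j^{**},\dots$. Stop at the first index $i$ such that either $i\in\{0,m\}$, or $0<i^*<m$ and $i^{**}=i$. Until then the indices move in one direction. By (9), the sequence $q^i,\dots,q^j$ is $\varepsilon$-admissible with descent at most $dR$. If $i\in\{0,m\}$, Lemma 2.3 gives $M(q^j)\le-\kappa$.

Otherwise put $l:=i^*$ and $z:=q^i\vee q^l$, and consider the sequence

$$w^0,\dots,w^i,\ z,\ q^i,\dots,q^j. \tag{10}$$

The step from $z$ to $q^i$ is admissible by (9). For the step from $w^i$ to $z$, let $z_k<w^i_k$. Then $q^i_k<w^i_k$, and (8) gives $q^i_k>q^l_k$. Since $l^*=i$, (9) yields $g_k(z)\ge g_k(q^l)=\varepsilon$. So (10) is $\varepsilon$-admissible with descent at most $4dR$, and again $M(q^j)\le-\kappa$.

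This proves (a). It also shows that $\chi(M(q^j))=0$, that is, $q^j=p^j$ for $0<j<m$.

*Step 4: All $D_j$ are equal.* Suppose $D_{j+1}>D_j$. At a fixed point this requires $\lambda_j=1$. Then (6) gives $q^j\le q^{j+1}+\delta e$, so $D_{j+1}=0$, a contradiction. Likewise, $D_{j+1}<D_j$ would give $\lambda_j=-1$ and $D_j=0$.

*Step 5: Some $D_j$ vanishes.* We have $\sum_j\|w^j-w^{j-1}\|\le2dR$. Divide the $m$ steps into $2d\nu$ blocks of $2\nu+1$ consecutive steps. One block contributes at most $R/\nu\le\delta$ to the sum. Let its indices be $i-\nu,\dots,i+1+\nu$, and let $\underline w$ be the componentwise minimum of the $w^j$ over these indices. Then $w^j\le\underline w+\delta e$ on the block.

Start at $j\in\{i,i+1\}$ and apply (8) $\nu$ times. Each application takes place at an interior index of the block. For some index $l$ we get

$$q^j\ge\underline w\wedge(q^l+\nu\delta e)=\underline w ,$$

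because $\nu\delta\ge R$. So both $q^i$ and $q^{i+1}$ lie between $\underline w$ and $\underline w+\delta e$, and $D_{i+1}=0$. Together with Step 4, this proves (c). □

We come to the main result.

THEOREM 3.2. *Let assumption (3) be fulfilled. For all $a,b\in N$ and each $\varepsilon>0$ there exists an $\varepsilon$-unimodal efficient path from $a$ to $b$.*

*Proof.* It suffices to find a $3\varepsilon$-unimodal path. Take $B$ and $\kappa$ from Lemma 3.1. The set $\{u\in B\mid M(u)\le-\kappa\}$ is a compact subset of $K^\circ$. By Lemma 2.1(a) we can choose $0<\delta<\min\{\kappa,\varepsilon\}$ such that $\varphi(u+\delta e)\ge\varphi(u)-\varepsilon e$ on this set. Let $q^j$ and $w^j$ belong to this $\delta$.

By (c), we can write $\{j-1,j\}=\{i,l\}$ with $q^l\le q^i+\delta e$. Each point $u$ of the segment $[q^{j-1},q^j]$ satisfies $q^l-\delta e\le u\le q^i+\delta e$. Hence $u\in K^\circ$, and (4) and (b) give

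$$w^i-2\varepsilon e\le\pi(u)\le w^i+\varepsilon e. \tag{11}$$

The segments $(a,q^0]$ and $[q^m,b)$ also lie in $K^\circ$. Since $0\le u-\pi(u)\le g(u)$, setting $\pi(a):=a$ and $\pi(b):=b$ makes $\pi$ continuous on the closed segments. There (11) holds with $i=0$ and $i=m$, respectively.

Let $y$ be the image under $\pi$ of the polygon $a,q^0,\dots,q^m,b$. This is an efficient path. To each parameter we assign the index $i$ of (11) for a segment containing it, in such a way that the index is nondecreasing along the path. If $r\le s\le t$ have indices $i_1\le i_2\le i_3$, then

$$y(s)\le w^{i_2}+\varepsilon e\le(w^{i_1}\vee w^{i_3})+\varepsilon e\le\big(y(r)\vee y(t)\big)+3\varepsilon e. \qquad\square$$

THEOREM 3.3. *Let assumption (3) be fulfilled and let $a,b\in N$. Then there is a unimodal path $\gamma$ in $\operatorname{cl}N$ from $a$ to $b$ which is a uniform limit of efficient paths from $a$ to $b$. Its length is at most $L(a,b)$. If $N$ is closed, $\gamma$ is an efficient path.*

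*Proof.* For $\varepsilon>0$ take $y^\varepsilon$ from Theorem 3.2 and put

$$w^\varepsilon_k(s):=\max\Big\{\min_{r\le s}y_k^\varepsilon(r),\ \min_{t\ge s}y_k^\varepsilon(t)\Big\}.$$

Then $w^\varepsilon$ is a unimodal path from $a$ to $b$, and $w^\varepsilon\le y^\varepsilon\le w^\varepsilon+\varepsilon e$ by (1). Let $\ell(s)$ be the length of $w^\varepsilon$ on $[0,s]$. By unimodality, $\ell(1)$ is at most twice the sum of the ranges of the $f_k$.

Use $(s+\ell(s))/(1+\ell(1))$ as the new parameter of both paths. Then the $w^\varepsilon$ have a common Lipschitz constant. By the Arzelà–Ascoli theorem, along some sequence $\varepsilon\to0$ both $w^\varepsilon$ and $y^\varepsilon$ converge uniformly to a unimodal path $\gamma$ in $\operatorname{cl}N\subseteq K$.

Since $\gamma\le a\vee b$, (4) gives $\gamma\ge\varphi(a\vee b)$. The variation of $\gamma_k$ equals $a_k+b_k-2\min\gamma_k$. Summing over $k$ yields the bound (2). □

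REMARK. The set $N$ is closed for linear problems on polytopes. It is also closed whenever all weakly efficient points are efficient, for instance for strictly convex criteria on a convex set. If $\gamma$ is parametrized proportionally to arc length, then $\|\gamma(s)-\gamma(t)\|\le L(a,b)|s-t|$. This corresponds to the Lipschitz estimate in ([10] Theorem 4.1).

COROLLARY 3.4. *Assumption (3) holds iff, in every subproblem and for every $\varepsilon>0$, any two efficient outcomes are joined by an $\varepsilon$-unimodal efficient path.*

*Proof.* "$\Leftarrow$:" A path connected set is connected.

"$\Rightarrow$:" By Theorem 3.2, it suffices to show that (3) is inherited by a subproblem with index set $I$. Consider a subproblem of the latter with two criteria $k,l\in I$. It is described by bounds $u_i$, $i\ne k,l$. Complete them to a vector $u$ by large values $u_k,u_l$. Then $u\in K$ and $g_i(u)>0$ for all $i\in I$. Raising the components in $I$ sufficiently gives a point of $K^\circ$. By Lemma 2.1(b), $u\in K^\circ$. So we are dealing with a subproblem of the original problem, and (3) applies. □

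## 4. Approximation of Efficient Paths

The number $L(a,b)$ is found by solving $d$ scalar problems. It tells in advance how many points suffice to represent a suitable efficient path.

COROLLARY 4.1. *Let assumption (3) be fulfilled, let $a,b\in N$ and $\varepsilon>0$, and let $m>L(a,b)/(2\varepsilon)$ be an integer. Then there are an efficient path $y$ from $a$ to $b$ and points $y^0=a,y^1,\dots,y^m=b$ on it such that*

$$\max_{s\in[0,1]}\ \min_{j}\ \|y(s)-y^j\|\le\varepsilon .$$

*Proof.* Let $0=s_0\le\dots\le s_m=1$ divide $\gamma$ into pieces of equal length. Each point of $\gamma$ has distance at most $L(a,b)/(2m)<\varepsilon$ from some $\gamma(s_j)$. Take $y$ sufficiently close to $\gamma$ and put $y^j:=y(s_j)$. □

For $d=2$ and the lexicographic optima $a,b$, the path covers all of $N$, and we return to an estimate of the kind given in [10].

For the rest of this section, let $Z$ and all $f_k$ be convex. Then $K$ is convex and (3) holds. For $u\in K$ let

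$$H(u):=\max\{\langle e,u-f(x)\rangle\mid x\in Z,\ f(x)\le u\} \tag{12}$$

be the value of Benson's efficiency test [5]. Every maximizer is efficient. The function $H$ is concave and upper semicontinuous, and it vanishes on $N$. Moreover,

$$H(u-r)\le H(u)-\|r\|\qquad\text{if } r\ge0,\ u-r\in K. \tag{13}$$

We put

$$L^*(a,b):=\|a-b\|+4H\Big(\frac{a+b}2\Big).$$

Since the maximizers in (12) are efficient, $H(\frac{a+b}{2})\le\operatorname{diam}N$ for $a,b\in N$. Hence $L^*(a,b)\le5\operatorname{diam}N$, whatever $n$ and $d$ are.

THEOREM 4.2. *Let the problem be convex and let $a,b\in N$.*

(*a*) *There is a path $\gamma$ in $\operatorname{cl}N$ from $a$ to $b$ all of whose components are convex functions on $[0,1]$. Its length is at most $L^*(a,b)$.*

(*b*) *For each $\eta>0$ there is an efficient path from $a$ to $b$ of length at most $L^*(a,b)+\eta$.*

*Proof.* (a) We use a midpoint mapping modelled on Birkhoff's treatment of geodesics [7]. Let $m\ge2$, $t>0$, $y^0=a$ and $y^m=b$. By Brouwer's theorem on $(\operatorname{co}f(Z))^{m-1}$, the system

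$$y^j=\pi\big(\tfrac12(y^{j-1}+y^{j+1})+te\big),\qquad0<j<m,$$

has a solution. Letting $t\to0$ along a subsequence, we get points $y^j\in\operatorname{cl}N$ with $2y^j\le y^{j-1}+y^{j+1}$.

Their piecewise linear interpolants with nodes $j/m$ are uniformly bounded and have convex components. As $m\to\infty$, a subsequence converges locally uniformly on $(0,1)$ ([16] Theorem 10.9). The limit $\gamma$ has convex components, takes its values in $\operatorname{cl}N$, and satisfies $\gamma(s)\le(1-s)a+sb$. Each cluster point of $\gamma(s)$ for $s\to0$ lies in $K$ and below $a$, hence equals $a$. The same holds for $b$. So $\gamma$ extends continuously to $[0,1]$.

The function $\omega_k(s):=(1-s)a_k+sb_k-\gamma_k(s)$ is concave and vanishes at $0$ and $1$. Its variation is $2\max\omega_k\le4\omega_k(\frac12)$. Since $\sum_k\omega_k(\frac12)\le H(\frac{a+b}2)$, the length bound follows.

(b) Call $a\in N$ *proper* if it minimizes $\langle w,\cdot\rangle$ on $f(Z)$ for some $w>0$. First let $a$ and $b$ be proper. For $\delta>0$ put $A_\delta y:=y+\delta\langle e,y\rangle e$. Let $N_\delta$ and $H_\delta$ belong to the convex problem with objective $A_\delta f$.

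If $y'\le y$ and $y'\ne y$, then $A_\delta y'<A_\delta y$. The points of $\operatorname{cl}N_\delta$ are outcomes of $A_\delta f$ with no outcome strictly below them. Hence $A_\delta^{-1}(\operatorname{cl}N_\delta)\subseteq N$. For $w>0$ and small $\delta$ we have $A_\delta^{-1}w>0$. Since $A_\delta$ is symmetric, it follows that $A_\delta a,A_\delta b\in N_\delta$.

Applying (a) and then $A_\delta^{-1}$, we obtain an efficient path from $a$ to $b$ of length at most

$$\|A_\delta^{-1}\|\Big(\|A_\delta(a-b)\|+4H_\delta\big(A_\delta\tfrac{a+b}2\big)\Big).$$

By compactness of $Z$, the upper limit of this number for $\delta\to0$ is at most $L^*(a,b)$.

Now let $a,b$ be arbitrary. By the theorem of Arrow, Barankin and Blackwell [1], applied to $\operatorname{co}f(Z)$, the proper points are dense in $N$. The function $L^*$ is upper semicontinuous on $N\times N$ and vanishes on the diagonal. So there are proper points $a^i\to a$ and $b^i\to b$ with

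$$L^*(a^1,b^1)+\sum_{i\ge1}\big(L^*(a^i,a^{i+1})+L^*(b^i,b^{i+1})\big)\le L^*(a,b)+\eta/2.$$

Join these pairs by efficient paths whose lengths exceed the respective values of $L^*$ by at most $\eta/2$ in total. The concatenation has finite length and extends continuously to $a$ and $b$. □

In the convex case the approximation can be carried out constructively. We assume that the scalar problems are solved exactly.

ALGORITHM TO APPROXIMATE AN EFFICIENT PATH WITH PRESCRIBED ACCURACY

(*Step 0*) Choose $a,b\in N$ and $\varepsilon>0$.

(*Step 1*) Solve (12) for $u=\bar c:=\frac12(a+b)$. Let $h$ be the maximal value and $c$ the outcome of a maximizer.

(*Step 2*) Put $y^0:=a$. For $i=0,1,\dots$ solve the convex program

$$\begin{aligned}
\min\ t\quad\text{subject to}\quad&x\in Z,\quad0\le t\le1,\quad f(x)\le y^i+t(c-y^i),\\
&\langle e,\,y^i+t(c-y^i)-f(x)\rangle+t\|c-y^i\|\ge\varepsilon .
\end{aligned}$$

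If it has a solution $(x,t_i)$ with $t_i<1$, put $y^{i+1}:=f(x)$ and continue. Otherwise put $y^{i+1}:=c$ and end this step.

(*Step 3*) Repeat (Step 2) with $y^0:=b$. Join the two sequences at $c$. STOP.

THEOREM 4.3. *Let the problem be convex. The algorithm solves at most*

$$3+\frac{\|a-b\|+6h}{\varepsilon}\ \le\ 3+\frac{7\operatorname{diam}N}{\varepsilon}$$

*scalar problems. All computed points are efficient outcomes, and consecutive ones have distance at most $\varepsilon$. They lie on an efficient path from $a$ to $b$, each point of which has distance at most $2\varepsilon$ from one of them.*

*Proof.* Consider the run from $a$, and let $y^i\in N$. The function

$$F(t):=H\big(y^i+t(c-y^i)\big)+t\|c-y^i\|$$

is concave and upper semicontinuous on $[0,1]$, hence continuous, and $F(0)=0$. The program determines the least $t$ with $F(t)\ge\varepsilon$.

If $t_i<1$, we call the step *regular*. Then $F(t_i)=\varepsilon$, so $x$ is a maximizer in (12) and $y^{i+1}\in N$. The vector $r^i:=y^i+t_i(c-y^i)-y^{i+1}\ge0$ satisfies

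$$\|r^i\|+t_i\|c-y^i\|=\varepsilon . \tag{14}$$

Hence $\|y^{i+1}-y^i\|\le\varepsilon$. By (13) and (14),

$$H\big(\tfrac12(y^i+y^{i+1})\big)\le F(t_i/2)-\varepsilon/2<\varepsilon/2,$$

so $L^*(y^i,y^{i+1})<3\varepsilon$. In the final step we have $F<\varepsilon$ on $[0,1)$. Thus $\|c-y^i\|=F(1)\le\varepsilon$ and $L^*(y^i,c)\le4F(\frac12)<4\varepsilon$. By Theorem 4.2(b), consecutive points are joined by efficient paths of length at most $4\varepsilon$.

It remains to count the regular steps. By concavity, there is $\sigma\in\mathbb R$ with

$$H\big(\bar c+\rho(a-\bar c)\big)\le h+\sigma\rho\qquad\text{for }-1\le\rho\le1. \tag{15}$$

Put $\rho_0:=1$ and $z^0:=0$. For each regular step put $\rho_{i+1}:=(1-t_i)\rho_i>0$ and $z^{i+1}:=z^i+r^i/\rho_{i+1}\ge0$. By induction,

$$y^i=c+\rho_i(a-c-z^i)=\big[\bar c+\rho_i(a-\bar c)\big]-\big[(1-\rho_i)(\bar c-c)+\rho_iz^i\big].$$

The last bracket is nonnegative and has norm $(1-\rho_i)h+\rho_i\|z^i\|$. So (13) and (15) give $\|z^i\|\le h+\sigma$. Therefore

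$$\Phi_i:=\rho_i\big(\|a-c\|+2(h+\sigma)-\|z^i\|\big)\ge0,$$

and, by (14),

$$\Phi_i-\Phi_{i+1}=t_i\Phi_i+\|r^i\|\ge t_i\rho_i\big(\|a-c\|+\|z^i\|\big)+\|r^i\|\ge\varepsilon .$$

Thus the run from $a$ has at most $(\|a-c\|+2(h+\sigma))/\varepsilon$ regular steps. For the run from $b$, replace $a$ by $b$ and $\sigma$ by $-\sigma$. Finally, $\|a-c\|+\|b-c\|\le\|a-b\|+2h$. Adding (Step 1) and the two final steps gives the assertion. □

## 5. Some Examples

The first example shows that the length bounds are sharp, and that unimodality cannot be replaced by monotonicity.

EXAMPLE 5.1. Let $0<\theta<\frac12$, $Z=[0,1]$, and

$$f(x)=\Big(x,\ 1-x,\ \max\Big\{-\frac x\theta,\,-\frac{1-x}{1-\theta}\Big\}\Big).$$

This problem is convex, and all points are efficient. The set $N$ is an arc of length $4$ from $a=(0,1,0)$ to $b=(1,0,0)$, and $L(a,b)=4$. Further, $\|a-b\|=2$ and $H(\frac{a+b}2)=1/(2-2\theta)$. Letting $\theta\to0$, we see that the factor $4$ in $L^*$ cannot be reduced.

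The second example explains why the construction for two criteria does not carry over.

EXAMPLE 5.2. Let $m\ge4$ be even, let $s_j:=j/m$, and put

$$z^j:=\big(s_j^2,\ (1-s_j)^2,\ c_j\big),\qquad j=0,\dots,m.$$

Here $c_0=c_m=2$, while for the other indices $c_j=1$ if $j$ is odd and $c_j=0$ if $j$ is even. Let $Z:=\operatorname{co}\{z^0,\dots,z^m\}$ and $f(x):=x$. The functional $(1-s_j)x_1+s_jx_2$ has the value $(s_i-s_j)^2+s_j(1-s_j)$ at $z^i$. So $z^j$ is its only minimizer on $Z$, and $z^j$ is efficient.

Put $a:=z^0$ and $b:=z^m$. As in [10], take equidistant parameters $p^j=(s_j,1-s_j,2)$ on the segment $[a,b]$. The point $z^j$ has the value $-s_j(1-s_j)$ in $OP(p^j)$. A point with at most this value satisfies $x_1\le z^j_1$ and $x_2\le z^j_2$, and hence equals $z^j$. So the solutions for consecutive parameters are at least $1$ apart, and a path through them in this order has length at least $m$. In contrast, Theorem 3.3 gives an efficient path of length at most $L(a,b)=6$.

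Now consider an efficient path between two different vertices with odd indices. It contains a point $x$ with $x_1-x_2=2s_j-1$ for an even index $j$ between them. Then $x_1-z^j_1=x_2-z^j_2$, and this number is nonnegative by the minimality of $z^j$. Since $x_3\ge0=z^j_3$, efficiency gives $x=z^j$. The path therefore has length at least $2$.

Consequently, if a mapping with Lipschitz constant $C$ takes a fixed bounded convex parameter set in some $\mathbb R^l$ onto $N$, then this set contains $m/2$ points at mutual distances at least $2/C$. Hence $C\to\infty$ as $m\to\infty$, although $N\subseteq[0,2]^3$. So already for three linear criteria, the ranges of the criteria bound the length of suitable efficient paths, but not the Lipschitz constant of a parametrization of all efficient outcomes.
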